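# The minimax tradeoff between interpretability and mean-squared error

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictor is partially interpretable if it announces a model before each case and only occasionally departs from it. We determine what a budget of $B$ expected departures in $n$ predictions is worth, in worst-case squared-error regret against the best interpretable model. The data are i.i.d., responses lie in $[-1,1]$, covariates are unrestricted, and predictors may randomize. For a linear model with $d$ coefficients, the regret per prediction tends to $e^{-b}$ when $B/d\to b$, $d\to\infty$ and $d/n\to0$. For the worst list of $J$ fixed models together with the zero model, it tends to $1-b+be^{-1/b}$ when $B/\log J\to b\in(0,\infty)$, $J\to\infty$ and $(\log J)/n\to0$. For selecting $k\le p/2$ of $p$ variables, with $k\log(ep/k)\le n$, we find the regret at every budget up to universal constants. When the coefficients are confined to a fixed closed cone, a vanishing fraction of departures permits excess mean-squared error $O(1/n)$ if and only if the cone is convex.

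**KEYWORDS**

hybrid model, improper learning, mean-squared error, minimax regret, model selection

## 1 | INTRODUCTION

An analyst who fits a regression is usually asked for two things: accurate predictions, and a model that accounts for them. Le and Clarke [10] asked how much mean-squared error (MSE) the second demand costs. Using asymptotic expansions for several particular predictors, and data examples, they argued that predictors with both interpretable and uninterpretable parts tend to do best. They also suggested that a convex curve governs the tradeoff. Since they did not quantify partial interpretability, the curve was left undefined. Here we define it as an optimum over all predictors, and compute it.

We measure the loss of interpretability by the number of cases that the interpretable model does not handle. This is the usual measure for hybrid models, see Wang and Lin [22], Ferry et al. [5], Frost et al. [7], and Schwartz et al. [16]. Those papers give algorithms and guarantees for sharing cases between a simple model and a black box. We ask how many cases must be given up merely to predict as well as the best interpretable model. The answer is not zero, because that model has to be learned.

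The two ends of the curve are known in order of magnitude. A predictor that always follows a model from the class is called proper. Shamir [17] showed that proper linear predictors have no useful guarantee without restrictions on the covariates or coefficients; see also Vaškevičius and Zhivotovskiy [20] and Mourtada et al. [12]. The nonlinear predictors of Vovk [21] and Azoury and Warmuth [2] have logarithmic regret, and that of Forster and Warmuth [6] has excess MSE $O(d/n)$ for arbitrary covariates. However, they alter essentially every least-squares prediction. For a bounded list of $J$ models, selection has rate $\sqrt{(\log J)/n}$ and averaging has rate $(\log J)/n$, see Juditsky et al. [9]. Lee et al. [11] traced such gaps to nonconvexity.

The closest intermediate results concern abstention. Strehl and Littman [18] abstain at poorly determined inputs of a true, bounded linear model. Sayedi et al. [15] trade mistakes against abstentions in noiseless classification. Neu and Zhivotovskiy [14] find the order of the regret for binary prediction when each abstention has a fixed cost. To our knowledge, the minimax curve joining proper and unrestricted regression has not been determined.

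We find that it takes two very different shapes. For a linear model, each additional $d$ departures divide the worst-case regret by about $e$, and about $d\log(n/d)$ departures bring it to the optimal order. This many are needed even when the linear model is true. For model selection, the regret falls only in inverse proportion to the budget. So the expensive part of interpretability is the commitment to one structure, while the coefficients are cheap.

In Section 2 we define the curve and our predictors. In Section 3 we state the main results, and in Section 4 we evaluate them numerically. Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 | MOTIVATION

Let $(X_t,Y_t)$, $t\ge1$, be i.i.d. with unknown law $P$. We assume only that $|Y|\le1$. Write $\mu(x)=E(Y\mid X=x)$ and $IMSE(f)=E(f(X)-\mu(X))^2$. Let $\mathcal F$ be a class of functions regarded as interpretable, with $0\in\mathcal F$.

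At step $t$ the predictor announces $f_t\in\mathcal F$, using the first $t-1$ observations and possibly random numbers. It then sees $X_t$ and issues a prediction $\widehat Y_t$, computed in any way. The prediction is *opaque* if $\widehat Y_t\ne f_t(X_t)$. The order matters: if $f_t$ could be chosen after $X_t$, almost any number could be presented as the output of a linear model.

The minimax regret is

$$R_n(\mathcal F,B)=\inf\sup_P\Big\{\sum_{t=1}^nE(\widehat Y_t-\mu(X_t))^2-n\inf_{f\in\mathcal F}IMSE(f)\Big\}.\tag{1}$$

The first infimum is over predictors whose expected number of opaque predictions is at most $B$ under every $P$. For a single prediction from a sample of size $n$, the minimax excess MSE is

$$\mathcal E_n(\mathcal F,\tau)=\inf\sup_P\Big\{E(\widehat Y_{n+1}-\mu(X_{n+1}))^2-\inf_{f\in\mathcal F}IMSE(f)\Big\},\tag{2}$$

where $\widehat Y_{n+1}$ must be opaque with probability at most $\tau$ under every $P$.

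Neither quantity changes if errors are measured against $Y$ instead of $\mu(X)$. Both are nonincreasing in the budget, and both are convex in it because one can toss a coin between two predictors. Applying a uniformly chosen step of a sequential predictor to the new case gives

$$\mathcal E_n(\mathcal F,\tau)\le R_{n+1}(\mathcal F,(n+1)\tau)/(n+1).\tag{3}$$

### 2.1 | A first result

Our budget-dependent lower bounds come from charging a price $T$ for each opaque prediction.

**Theorem 2.1.** *Put a prior on $P$ and let $T>0$. Suppose that for $t\le n+1$, every rule for announcing $f_t$ satisfies*

$$E\min\{(f_t(X_t)-\mu(X_t))^2,T\}-E\inf_{f\in\mathcal F}IMSE(f)\ge\Delta_t,$$

*where the expectations include the prior. Then*

$$R_n(\mathcal F,B)\ge\sum_{t=1}^n\Delta_t-TB,\qquad \mathcal E_n(\mathcal F,\tau)\ge\Delta_{n+1}-T\tau.$$

*Proof.* Whether or not the prediction is opaque,

$$(\widehat Y_t-\mu(X_t))^2+T\mathbf 1\{\widehat Y_t\ne f_t(X_t)\}\ge\min\{(f_t(X_t)-\mu(X_t))^2,T\}.$$

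Take expectations, use the budget, and bound the supremum over $P$ below by the prior average. □

### 2.2 | Defining the predictors

#### 2.2.1 | Leverage-gated least squares

Let $\widehat w_t$ minimize $L_t(w)=\sum_{i\le t}(Y_i-w'X_i)^2$. Put $S_t=\sum_{i\le t}X_iX_i'$ and $h_t=X_t'S_t^+X_t\in[0,1]$, where $S_t^+$ is the pseudoinverse. The leverages of $t$ points in $\mathbb R^d$ sum to at most $d$, so $Eh_t\le d/t$.

The predictor LG($m$) announces and uses the zero function for $t\le m$. For $t>m$ it announces $\widehat w_{t-1}$. It then predicts $0$ with probability $h_t$, and $\widehat w_{t-1}'X_t$ otherwise.

For a single prediction we use LG\*($s$), $0\le s\le1$. With probability $s^2$ it announces and uses the zero function. Otherwise it announces $\widehat w_n$ and follows it, except that it predicts $0$ with probability $[1-(1-h_{n+1})^2/(1-s^2)]_+$.

These are randomized forms of the predictors in [2, 6, 21]. Occasional departures replace the shrinkage of every prediction.

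#### 2.2.2 | Priced selection

Suppose candidates $j=0,\ldots,J$ make predictions $z_{tj}$, with $z_{t0}=0$. Put $\ell_{tj}=(Y_t-z_{tj})^2$. For $\eta>0$, define the exponential weights $p_{tj}\propto\exp(-\eta\sum_{i<t}\ell_{ij})$ and let $M_t=-\eta^{-1}\log\sum_jp_{tj}e^{-\eta\ell_{tj}}$. From $1-x\le-\log x$ and telescoping, as in Cesa-Bianchi and Lugosi [3],

$$\sum_jp_{tj}\frac{1-e^{-\eta\ell_{tj}}}{\eta}\le M_t,\qquad \sum_tM_t\le\min_j\sum_t\ell_{tj}+\frac{\log(J+1)}{\eta}.\tag{4}$$

Define the increasing concave function

$$\psi(y)=\int_0^1(1-e^{-sy})\,ds=1-\frac{1-e^{-y}}{y}.$$

Priced selection (PS) has parameters $\eta,u,\gamma>0$ and keeps a price $T_t$, with $T_1=0$. Let $\pi_t=1-\psi(\eta T_t)$ if $T_t<1/u$, and $\pi_t=0$ otherwise.

With probability $1-\pi_t$, PS announces and uses zero. With probability $\pi_tp_{tj}$ it announces candidate $j$. In that case, if $|z_{tj}|>\sqrt{T_t}-1$, it predicts $0$ and sets $G_t=1$. In all other cases it follows its announcement and sets $G_t=0$. The price is updated by

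$$T_{t+1}=[T_t+\gamma(G_t-u)]_+.\tag{5}$$

This update is the virtual queue of constrained optimization, see Neely [13].

#### 2.2.3 | Gated averaging

Use the same weights, with $\eta\le1/32$. Let $\bar z_{tj}$ be $z_{tj}$ clipped to $[-1,1]$, and put

$$g_t=\sum_jp_{tj}\bar z_{tj},\qquad q_{tj}=\min\{1,2\eta(1+|z_{tj}|)^2\}.$$

Gated averaging (GA) draws $j$ from $p_t$ before seeing $X_t$. With probability $32\eta$ it predicts the model average $g_t$. Otherwise it predicts $\bar z_{tj}$ with probability $q_{tj}$ and $z_{tj}$ with probability $1-q_{tj}$.

## 3 | COMPARING REGRETS AND MSEs

We first treat the estimation of coefficients and then the selection of a model. The third subsection explains the difference. All statements are in the setting of Section 2.

### 3.1 | One linear model

**Theorem 3.1.** *(the tradeoff for linear models). Let $\mathcal F$ be the linear functions on $\mathbb R^d$, where $2\le d\le n/2$.*

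1. *For every $B\ge0$,*

$$\Big(1-\frac1d\Big)ne^{-B/(d-1)}-2d\;\le\;R_n(\mathcal F,B)\;\le\;ne^{-B/d}+d\log\frac{en}{d},$$

*and $R_n(\mathcal F,B)\ge(2d/3)\log(1+n/(2d))$. In particular, if $d\to\infty$, $d/n\to0$ and $B/d\to b$, then*

$$R_n(\mathcal F,B)/n\to e^{-b}.$$

2. *With $c=(n+1)\tau/d$,*

$$1-\frac{cd}{d-1}-\frac1{2\sqrt{d-1}}\;\le\;\mathcal E_n(\mathcal F,\tau)\;\le\;\Big(1-\frac c2\Big)_+^2+\frac{2d}{n+1}.$$

3. *All these lower bounds hold when $P$ is restricted to laws with $\mu\in\mathcal F$. Under that restriction, $\mathcal E_n(\mathcal F,\tau)\le(1-c)_++2d/(n+1)$. Hence the restricted excess MSE tends to $(1-b)_+$ when $d\to\infty$, $d/n\to0$ and $c\to b$.*

*Proof.* See Appendix A. □

**Remark 1.** A budget of $d\log(n/d)$ gives regret of the optimal order $d\log(n/d)$. A budget of $(1-\varepsilon)(d-1)\log(n/d)$ forces regret at least $(d-1)(n/d)^\varepsilon-2d$.

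**Remark 2.** The logarithmic lower bound is known, see Vovk [21] and Gaillard et al. [8]. The upper bounds rest on the least-squares identities behind [2, 6, 21]. The new points are the accounting of opaque predictions and the lower bounds showing that no black box can use the budget substantially better.

### 3.2 | Selecting a model

A list of $J$ fixed regression functions is represented by taking their values as covariates. So let $\mathcal L_J=\{0,x_1,\ldots,x_J\}$, a class of functions on $\mathbb R^J$. An upper bound for $\mathcal L_J$ holds for every list of $J$ functions together with zero.

**Theorem 3.2.** *(the tradeoff for model lists). Suppose $J\to\infty$ and $(\log J)/n\to0$. If $B/\log J\to b$ and $n\tau/\log J\to b$, where $0<b<\infty$, then*

$$\lim\frac{R_n(\mathcal L_J,B)}{n}=\lim\mathcal E_n(\mathcal L_J,\tau)=1-b+be^{-1/b}.$$

*Proof.* See Appendix B. □

The limit behaves like $1/(2b)$ for large $b$. This inverse law persists at every budget when the models also have coefficients to estimate. Below, $\asymp$ denotes equality up to universal constant factors.

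**Theorem 3.3.** *(the tradeoff for subset selection). Let $0<B\le n$ and $0<\tau\le1$.*

1. *Let $\mathcal F$ be the linear functions on $\mathbb R^p$ with at most $k$ nonzero coefficients. Suppose $1\le k\le p/2$ and $K=k\log(ep/k)\le n$. Then*

$$R_n(\mathcal F,B)\asymp\min\Big\{n,\frac{nK}{B}\Big\}+k\log\frac{en}{k},\qquad \mathcal E_n(\mathcal F,\tau)\asymp\min\Big\{1,\frac{K}{n\tau}\Big\}.$$

2. *The upper bounds hold for any union of at most $e^K$ linear spaces of functions, each of dimension at most $k$, whenever $1\le k\le K\le n$.*

*Proof.* See Appendix C. □

**Remark 3.** The usual sparse rate $K/n$ is multiplied by $1/\tau$, until the bound becomes trivial. For $\tau\ge\sqrt{K/n}$ the lower bound uses covariates in $[0,3/2]^p$, so this is not an effect of heavy tails. Clause 2 covers regression trees with $k$ leaves on $p$ binary variables, with $K=k\log(4p)$.

Many interpretability constraints, such as prescribed signs, monotonicity, sparsity and low rank, are unchanged by positive rescaling of the coefficients. Among such constraints, convexity decides which kind of tradeoff occurs.

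**Theorem 3.4.** *(when interpretability is cheap). Let $W\subseteq\mathbb R^d$ be a nonempty closed cone, let $n\ge d$, and let $\mathcal F=\{x\mapsto w'x:w\in W\}$.*

1. *If $W$ is convex, the upper bounds in Clauses 1 and 2 of Theorem 3.1 hold.*

2. *If $W$ is not convex, there is $c_W>0$ such that for $0<\tau\le c_W$ and $0<B\le c_Wn$,*

$$\mathcal E_n(\mathcal F,\tau)\ge c_W\min\Big\{\frac1{\sqrt n},\frac1{n\tau}\Big\},\qquad R_n(\mathcal F,B)\ge c_W\min\Big\{\sqrt n,\frac nB\Big\}.$$

*Thus, for fixed $W$, some sequence $\tau_n\to0$ has $\mathcal E_n(\mathcal F,\tau_n)=O(1/n)$ if and only if $W$ is convex.*

*Proof.* See Appendix D. □

### 3.3 | Intuition behind the two shapes

In a linear model the danger is extrapolation. When the covariates vary greatly in size, the $t$th case has probability about $d/t$ of lying where the past says almost nothing. A useful announced model must be abandoned on those cases. Covering steps $m$ through $n$ costs $d\log(n/m)$ departures, so a budget $B$ leaves the first $ne^{-B/d}$ steps uncovered.

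In selection the danger is a near tie. If rival models differ by about $\sigma$, a wrong choice can cost $\sigma\sqrt{K/n}$ on every case. Replacing the chosen model by a compromise recovers about $\sigma^2$, but only on the fraction $\tau$ of cases where this is allowed. The maximum of $\sigma\sqrt{K/n}-\tau\sigma^2$ has order $K/(n\tau)$. In a convex class the compromise is itself interpretable, so this cost does not arise.

## 4 | COMPUTED EXAMPLES

The table gives the limiting regret per prediction. Here $b$ is the budget divided by $d$ for a linear model and by $\log J$ for a list.

| $b$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Linear model | 0.607 | 0.368 | 0.135 | 0.0067 | 0.00005 |
| Model list | 0.568 | 0.368 | 0.213 | 0.094 | 0.048 |

Regret of $0.01$ per prediction requires $b\approx4.6$ in the first row and $b\approx50$ in the second.

Theorem 3.1 is also informative at finite sizes. Take $d=20$ and $n=100{,}000$. With no opaque predictions the minimax regret is at least $94{,}960$. With a budget of 40 it still exceeds $11{,}500$. With a budget of 171 it is below $211$, and on average more than $99.8\%$ of the predictions are exactly those of the announced linear model.

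## 5 | DISCUSSION

The results give a precise form to the case that Le and Clarke [10] made for partial interpretability. For a linear model, full interpretability costs regret of order $n$ in the worst case, and a logarithmic number of exceptions removes nearly all of it. Our curve is convex but monotone, since a budget need not be spent. An interior optimum appears once each opaque prediction carries a fixed positive cost. For a fixed class in Theorem 3.1 or 3.3, never departing and always departing then both cost order $n$, while an intermediate budget costs $o(n)$.

The scope of the results should be kept in mind. They are worst-case statements, and the sharp lower bounds use covariates that are bounded under each law but not uniformly over laws. Particular designs may be much easier. The benchmark is the best member of $\mathcal F$, so the bias of the class is an additional cost. Our predictors randomize, and their guarantees are in expectation.

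Two gaps remain in Theorem 3.1. The exponents in Clause 1 involve $d-1$ and $d$, which agree only asymptotically. Also, for a single prediction with $d\to\infty$ and $d/n\to0$, we locate the threshold for vanishing excess MSE at $\tau\sim d/n$ only when the linear model is true. Under misspecification we prove only that it lies between $d/n$ and $2d/n$.

## APPENDIX A. PROOF OF THEOREM 3.1

### A.1 Upper bounds

For later use, let $\widehat w_t$ minimize $L_t$ over a closed convex set $W\ni0$, with minimum $L_t^*$. The case of an unattained minimum is treated at the end of this subsection. Write $h=h_t$, $\rho=Y_t-\widehat w_{t-1}'X_t$ and $r=Y_t-\widehat w_t'X_t$. We claim that

$$(1-h)\rho^2\le L_t^*-L_{t-1}^*,\qquad (1-h)^2\rho^2\le r^2.\tag{A1}$$

Both are clear if $h\in\{0,1\}$. Otherwise put $v=\widehat w_t-\widehat w_{t-1}$ and $z=v'X_t=\rho-r$. The Cauchy–Schwarz inequality gives

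$$z^2\le h\,v'S_tv,\quad\text{or equivalently}\quad(1-h)z^2\le h\,v'S_{t-1}v.\tag{A2}$$

Optimality over a convex set gives

$$L_{t-1}(\widehat w_t)-L_{t-1}^*\ge v'S_{t-1}v,\qquad L_t(\widehat w_{t-1})-L_t^*\ge v'S_tv.$$

By the first of these, $L_t^*-L_{t-1}^*\ge(1-h)z^2/h+(\rho-z)^2\ge(1-h)\rho^2$. Adding the two gives $\rho^2-r^2\ge2v'S_tv-z^2$, that is, $\rho z\ge v'S_tv\ge z^2/h$. So $|z|\le h|\rho|$, and (A1) follows.

Use LG($m$) with $m=\lceil\max\{d,ne^{-B/d}\}\rceil$. Its expected number of opaque predictions is at most

$$\sum_{t=m+1}^nEh_t\le d\log(n/m)\le\min\{B,d\log(n/d)\}.$$

Each prediction of $0$ loses at most $1$. By (A1), the expected total loss against $Y$ is at most $m+EL_n^*+d\log(n/d)$. Since $EL_n^*\le n\inf_{w\in W}E(Y-w'X)^2$ and $m\le ne^{-B/d}+d$, the upper bound in Clause 1 follows.

For Clause 2, use LG\*($s$) with $s=(1-c/2)_+$, and take $t=n+1$. Given the data, it follows $\widehat w_n$ with probability at most $(1-h)^2$. It departs with probability at most

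$$[1-s^2-(1-h)^2]_+=[2(1-s)h-(h-s)^2]_+\le\min\{c,2\}\,h,$$

so the budget is met. By (A1), its expected loss is at most $s^2+Er^2+2d/(n+1)$. The fitted values are unique, so exchangeability gives $Er^2=EL_{n+1}^*/(n+1)\le\inf_{w\in W}E(Y-w'X)^2$. This proves the bound.

For Clause 3, $W=\mathbb R^d$ and $\mu$ is linear. With probability $\min\{1,c\}$, announce $\widehat w_n$ and depart to $0$ with probability $h$. Otherwise announce and use zero. Given the covariates, if $h<1$, then $\widehat w_n'X_{n+1}$ is unbiased for $\mu(X_{n+1})$ with variance at most $h/(1-h)$. Hence the excess MSE is at most $(1-c)_++2Eh$.

Finally, suppose a minimum over $W$ is not attained. Define $\widehat w_t$ in the closure of the projection of $W$ onto the span of $X_1,\ldots,X_t$. When $h_t<1$ the span does not change at step $t$, so (A1) still holds. Announce $w\in W$ with $(w-\widehat w_{t-1})'S_{t-1}(w-\widehat w_{t-1})\le\varepsilon^2$. As in (A2), $\sqrt{1-h}\,|(w-\widehat w_{t-1})'X_t|\le\varepsilon$. The bounds therefore change by amounts that vanish with $\varepsilon$, uniformly in $P$.

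### A.2 A hard family of true linear models

Put $k=d-1$, and fix $0<\delta<1$, $T\ge2$ and $\Lambda>1$. The prior is $\beta\sim N(0,I_k)$. For each observation draw independently $U$ uniform on $(0,1)$, $V$ uniform on the unit sphere of $\mathbb R^k$, and $\xi$ uniform on $[1-\delta,1]$. Set

$$Z=\Lambda^{1-U}V,\qquad X=(Z,\ \xi+\beta'Z),$$

and let $Y=\pm1$ have conditional mean $\xi$. For each $\beta$, the function $\mu(X)=\xi$ is linear in $X$. If the announced coefficients are $(w,a)\in\mathbb R^k\times\mathbb R$, the error at step $t$ is

$$\zeta=(a-1)\xi_t+(w+a\beta)'Z_t.$$

Let $Q_t$ be the $k$th smallest of $U_1,\ldots,U_{t-1}$, with $Q_t=1$ for $t\le k$. We show that as $\Lambda\to\infty$, uniformly over rules for announcing $(w,a)$,

$$E\min\{\zeta^2,T\}\ge(1-\delta)^4E\min\{1,TQ_t\}-o(1).\tag{A3}$$

First suppose $|a|\le\delta$, and average $\min\{\zeta^2,T\}$ over the two signs of $V_t$. If neither value is truncated, the average is at least $(a-1)^2\xi_t^2\ge(1-\delta)^4$. Otherwise it is at least $T/2\ge1$.

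Next consider the event $A=\{|a|>\delta,\ \zeta^2\le T\}$. Condition on $(U_i,V_i)_{i\le t}$, with $U_t<Q_t$. At most $k-1$ indices $i<t$ have $U_i<U_t$. So almost surely there is a vector $v$, orthogonal to their $V_i$, with $v'V_t=1$. Put

$$v_\Lambda=(3\sqrt T/\delta)\Lambda^{U_t-1}v.$$

Then $v_\Lambda'Z_t=3\sqrt T/\delta$, whereas $v_\Lambda\to0$ and $v_\Lambda'Z_i\to0$ for every $i<t$.

For $l=1,\ldots,N$, translate $\beta$ to $\beta+lv_\Lambda$ and each $\xi_i$, $i<t$, to $\xi_i-lv_\Lambda'Z_i$. Keep $\xi_t$, the responses and the predictor's random numbers fixed. The past data, and hence $(w,a)$, are unchanged, while $\zeta$ increases by $3la\sqrt T/\delta$. Therefore at most one of these $N$ translates of any point lies in $A$.

The vector $(\beta,(\xi_i,Y_i)_{i<t})$ has a density, not depending on $\Lambda$, with respect to Lebesgue and counting measure. Translation is continuous in $L^1$, so each translated law converges to the original in total variation. Thus the conditional probability of $A$ is at most $1/N+o(1)$, with an $o(1)$ that does not depend on the rule. Since $N$ is arbitrary, dominated convergence gives $\Pr(A,\ U_t<Q_t)\to0$ uniformly over rules.

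As $U_t$ is independent of $(a,Q_t)$, the case $|a|>\delta$ contributes at least $E[TQ_t\mathbf 1\{|a|>\delta\}]-o(1)$. Adding the two cases proves (A3). Letting $\Lambda\to\infty$ and then $\delta\to0$, the conclusions of Theorem 2.1 hold with $\Delta_t=E\min\{1,TQ_t\}$.

### A.3 Lower bounds

Write $\theta=1/T$ and $H_m=\sum_{j\le m}1/j$. The sum $\sum_{t\le n}E\min\{\theta,Q_t\}$ is the expected number of $t\le n$ with $U_t<\min\{\theta,Q_t\}$. There are $N\sim\mathrm{Bin}(n,\theta)$ values below $\theta$, and the $j$th to arrive is counted with probability $\min\{1,k/j\}$. For every $N\ge0$, these probabilities sum to at least $k(1+H_N-H_k)$. From $H_m=\int_0^1(1-s^m)/(1-s)\,ds$ we obtain

$$EH_N=\sum_{j=1}^n\frac{1-(1-\theta)^j}{j}\ge H_n+\log\theta.$$

Consequently, for $\theta\le1/2$,

$$\theta R_n(\mathcal F,B)\ge k(1+H_n-H_k+\log\theta)-B.$$

Choose $\log\theta=B/k-H_n+H_k$. Since $H_n-H_k\ge\log((n+1)/(k+1))$, we have $k/\theta\ge(1-1/d)ne^{-B/k}$. If $\theta\le1/2$, the display gives $R_n\ge k/\theta$. If $\theta>1/2$, the first lower bound in Clause 1 is negative and follows from the second, proved below.

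For Clause 2 take $T=(n+1)/k$. Since $Q_{n+1}\sim\mathrm{Beta}(k,n+1-k)$, the variable $TQ_{n+1}$ has mean $1$ and variance at most $1/k$. Hence

$$\Delta_{n+1}=1-\tfrac12E|1-TQ_{n+1}|\ge1-\frac1{2\sqrt k},$$

and $T\tau=cd/(d-1)$.

For the logarithmic bound, let $X$ be uniform on the $d$ coordinate vectors and $Y=\pm1$, with independent uniform priors on $[-1,1]$ for the $d$ means. The Bayes risk for a mean observed $m$ times is $2/(3(m+2))$. By Jensen's inequality, step $t$ contributes at least $2d/(3(t-1+2d))$. Summing gives

$$R_n(\mathcal F,B)\ge(2d/3)\log(1+n/(2d)).\tag{A4}$$

Every law used here has $\mu\in\mathcal F$, which completes Clause 3. □

## APPENDIX B. PROOF OF THEOREM 3.2

### B.1 Upper bound

Run PS with

$$B'=B-\sqrt B-1,\quad u=\frac{B'}n,\quad y=\frac{\log(J+1)}{B'},\quad \eta=\frac{u}{\psi'(y)},\quad \gamma=\frac1{u\sqrt{B'}}.$$

For large $n$ we have $0<u<1$. The price can rise only when $T_t<1/u$, so it never exceeds $1/u+\gamma$. By (5),

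$$\sum_tG_t\le nu+T_{n+1}/\gamma\le B'+\sqrt{B'}+1\le B.$$

Thus the budget is met on every sequence. Squaring (5) and summing gives

$$\sum_tT_t(u-G_t)\le\frac\gamma2\sum_t(G_t-u)^2\le\gamma B.\tag{B1}$$

Suppose candidate $j$ is drawn. If $G_t=0$, the loss is $\ell_{tj}\le T_t$. If $G_t=1$, the loss is at most $1$, and $\ell_{tj}\ge(\sqrt{T_t}-2)_+^2\ge T_t-4\sqrt{T_t}$. In both cases

$$(Y_t-\widehat Y_t)^2+G_t(T_t-4\sqrt{T_t}-1)\le\min\{\ell_{tj},T_t\}.$$

By concavity, $\pi_t\min\{\ell,T_t\}\le(1-e^{-\eta\ell})/\eta$ for all $\ell\ge0$. So by (4), the mean of the left side over the announcement at step $t$ is at most $1-\pi_t+M_t$.

Put $\alpha=\psi(y)-y\psi'(y)\ge0$. Then $1-\pi_t\le\alpha+uT_t$. For $T_t<1/u$ this is the tangent bound for $\psi$ at $y$, and otherwise $uT_t\ge1$. Summing over $t$ and using (4) and (B1),

$$R_n(\mathcal L_J,B)\le n\alpha+\frac{\log(J+1)}\eta+\gamma B+B(4u^{-1/2}+1).$$

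The first two terms sum to $n\psi(y)$. The others are $O(n/\sqrt B+\sqrt{nB})=o(n)$. Finally, $\psi(y)\to\psi(1/b)=1-b+be^{-1/b}$. The bound for $\mathcal E_n$ follows from (3).

### B.2 Lower bound

Fix $0<\varepsilon<1$ and put

$$x=e^{-1/b},\qquad I=1-x+x\log x>0,\qquad T=\frac{nI}{(1-\varepsilon)\log J}.$$

Both $T$ and $n/T$ tend to infinity. Choose $j^*$ uniformly from $\{1,\ldots,J\}$. Let $Y=1$, and let the $j$th covariate be $1+\sqrt T\,s_j$. Here the $s_j$ are independent Bernoulli variables, with mean $x/T$ for $j=j^*$ and $1/T$ otherwise. Candidate $j^*$ has IMSE $x$, every other member of $\mathcal L_J$ has IMSE $1$, and no squared error exceeds $T$. The left side in Theorem 2.1 is therefore $1-x$ times the probability of not announcing $j^*$.

Let $P_j$ be the law of $n$ observations when $j^*=j$. Let $P_0$ be the law when all the means are $1/T$, and put $\Gamma_j=dP_j/dP_0$. If $N$ is the number of observations with $s_j=1$, then

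$$\log\Gamma_j=N\log x+(n-N)\log\frac{1-x/T}{1-1/T}.$$

Under $P_j$, $NT/n\to x$ in probability, so $\log\Gamma_j/\log J\to1-\varepsilon$ in probability. For any guess $\widehat j$ based on at most $n$ observations, splitting on the event $\Gamma_j\le J^{1-\varepsilon/2}$ gives

$$\frac1J\sum_jP_j(\widehat j=j)\le J^{-\varepsilon/2}+P_1(\Gamma_1>J^{1-\varepsilon/2})\to0.$$

By Theorem 2.1, both lower limits are at least $1-x-bI/(1-\varepsilon)$. As $\varepsilon\to0$ this tends to $1-b(1-x)$. □

## APPENDIX C. PROOF OF THEOREM 3.3

### C.1 Two lemmas

The first lemma uses the variance gained by averaging to pay for the second-order term of exponential weights. Related uses of this idea appear in Neu and Zhivotovskiy [14] and van der Hoeven et al. [19]. Here the candidates are unbounded.

**Lemma C.1.** *On any sequence of $N$ steps, the expected loss of GA is at most $\min_j\sum_t\ell_{tj}+\eta^{-1}\log(J+1)$. The expected number of steps at which it departs from the drawn candidate is at most $53\eta N+5\log(J+1)$.*

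*Proof.* Drop $t$ and put

$$D_j=(Y-\bar z_j)^2-(Y-g)^2,\qquad C_j=\ell_j-(Y-\bar z_j)^2,\qquad V=\sum_jp_j(\bar z_j-g)^2.$$

Then $\sum p_jD_j=V$, $\sum p_jD_j^2\le16V$, $D_j\ge-4$ and $0\le C_j\le(1+|z_j|)^2$. Let $C_j'=C_j\mathbf 1\{q_j<1\}$. Using $e^{-s}\le1-s+s^2$ for $s\ge-1$,

$$\begin{aligned}M-(Y-g)^2&\ge\eta^{-1}\sum_jp_j\big(1-e^{-\eta(D_j+C_j')}\big)\\&\ge(1-32\eta)V+\sum_jp_jC_j'(1-2\eta C_j')\\&\ge(1-32\eta)\Big[V+\sum_jp_j(1-q_j)C_j\Big].\end{aligned}$$

The last expression is the expected loss of GA minus $(Y-g)^2$. So (4) gives the first claim.

Since $(1+|z_j|)^2\le8+2\ell_j$,

$$q_j\le16\eta+\min\{1,4\eta\ell_j\}\le16\eta+5(1-e^{-\eta\ell_j}).$$

The probability of a departure is thus at most $48\eta+5\eta M$. Sum over the steps and apply (4) to the zero candidate. □

The second lemma combines a forward and a backward martingale, as in Aden-Ali et al. [1].

**Lemma C.2.** *Consider $J$ linear models of dimension at most $k$. Let $h_{tj}$ be the leverage $h_t$ in model $j$, and let $\bar h_{tj}=E(h_{t+1,j}\mid X_1,\ldots,X_t)$. Then $E\max_j\bar h_{tj}\le8(k+\log J)/t$.*

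*Proof.* Fix $j$ and drop it from the notation. Adding observations cannot raise the leverage of a new point, so $\bar h_s$ is nonincreasing in $s$. Put $A=\sum_{t/2<s\le t}h_s$. Since $e^{-h}\le1-h/2$ on $[0,1]$, successive conditioning gives

$$Ee^{t\bar h_t/4-A}\le E\exp\sum_{t/2<s\le t}(\bar h_{s-1}/2-h_s)\le1.$$

Now condition on the unordered sample $\{X_1,\ldots,X_s\}$ and on $X_{s+1},\ldots,X_t$. This determines $h_{s+1},\ldots,h_t$, and $h_s$ has conditional mean at most $k/s$. Since $e^h\le1+2h$ on $[0,1]$, conditioning in this way for increasing $s$ gives $Ee^A\le\exp(2k\sum_{t/2<s\le t}1/s)\le e^{2k}$.

By the Cauchy–Schwarz inequality, $Ee^{t\bar h_t/8}\le e^k$. Sum over $j$ and apply Jensen's inequality. □

### C.2 Upper bounds

It suffices to prove Clause 2, because $\binom pk\le e^K$. With $J$ models, both $k+\log J$ and $\log(J+1)$ are at most $2K$.

If $B<48K$, use the zero function. Otherwise put $m=\lceil48Kn/B\rceil$ and $\eta=B/(159n)$. Run LG($m$) in every model and call its realized predictions $z_{tj}$. Use zero for $t\le m$. For $t>m$, combine the $z_{tj}$ by GA, announcing the current fit of the drawn model.

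A prediction is opaque only if GA departs or the drawn LG does. The draw is independent of $X_t$, so by Lemma C.2 the latter has probability at most $16K/m$. The expected number of opaque predictions is therefore at most

$$16Kn/m+53\eta n+10K\le B.$$

By Section A.1 and Lemma C.1, the regret is at most $m+k\log(n/m)+2K/\eta$. Since $m\ge k$, this has the required order.

For a single prediction, use zero if $\tau<168K/n$. Otherwise fit LG\*($0$) in each model on the first $\lceil n/2\rceil$ observations. By Section A.1, each fit has excess MSE at most $4k/n$ relative to its own model, and departs with probability at most twice the leverage. Run GA on these fits with $\eta=\tau/106$, using the remaining observations. Apply one of its $\lfloor n/2\rfloor+1$ steps, chosen uniformly, to the new case. By the two lemmas, the probability of opacity is at most $84K/n+53\eta\le\tau$, and the excess MSE is at most $4k/n+424K/(n\tau)$.

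### C.3 Lower bounds

The term $k\log(en/k)$ follows from the argument for (A4) on $k$ coordinates. For the other term, put $J=\lfloor p/k\rfloor\ge2$ and $r=k(\log J)/n$. Then $K/(4n)\le r\le K/n\le1$. In the sequential problem write $\tau=B/n$. By monotonicity, it suffices to show that for $r\le\tau\le1$ the average excess MSE per prediction is at least a constant times $r/\tau$.

Form $k$ disjoint blocks of $J$ coordinates. In each block mark one coordinate $j^*$, uniformly and independently. Each observation falls in a uniformly chosen block. Its covariates are $0$ outside that block and $1+N_j$ inside it, where the $N_j$ are independent and symmetric. The response is $\pm1$ with conditional mean $\mu$. We use two designs, with parameters $\lambda,\varepsilon,\sigma\in(0,1/2]$.

- **Design I.** Here $\mu=1/2$ and $N_j\in\{0,\pm\lambda^{-1/2}\}$. The probability that $N_j\ne0$ is $(1-\varepsilon)\lambda$ for $j=j^*$ and $\lambda$ otherwise.
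- **Design II.** Here $N_j=\pm\sigma$ and $\mu=(1+\varepsilon N_{j^*}/\sigma)/2$.

*Finding the mark.* Fix one block and the marks of the others. Compare with the law in which this block has no mark, meaning that all the probabilities are $\lambda$ in Design I, or that $\mu=1/2$ in Design II. The $\chi^2$ divergence of one observation from this law is at most $2\lambda\varepsilon^2/k$ in Design I and $\varepsilon^2/(3k)$ in Design II. Assume

$$\lambda\varepsilon^2\le r/4\ \text{ in Design I},\qquad \varepsilon^2\le r\ \text{ in Design II}.\tag{C1}$$

Then the likelihood ratios $\Gamma_j$ of $n$ observations satisfy $E_0\Gamma_j^2\le\sqrt J$. By the Cauchy–Schwarz inequality, any guess of the mark is right with probability

$$\frac1JE_0\Gamma_{\widehat j}\le\frac1J\Big(\sum_jE_0\Gamma_j^2\Big)^{1/2}\le J^{-1/4}<0.85.\tag{C2}$$

*The loss in a block.* Condition on the observation falling in a given block, and put $\zeta=2(f(X)-\mu(X))$. Suppose $f$ uses at most one coordinate $j$ there, with coefficient $a/2$. Let $A$ be the minimum over $a$ of $E\zeta^2$ when $j\ne j^*$, and $A^*$ the minimum when $j=j^*$.

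In Design I, $\zeta=a-1+aN_j$. Hence $A=1/2$ and $A^*=(1-\varepsilon)/(2-\varepsilon)$, so $A-A^*\ge\varepsilon/4$. In Design II, $\zeta=a-1+aN_j-\varepsilon N_{j^*}/\sigma$. Hence

$$A=\frac{\sigma^2}{1+\sigma^2}+\varepsilon^2\le\frac12,\qquad A^*=\frac{(\sigma-\varepsilon)^2}{1+\sigma^2},\qquad A-A^*\ge\sigma\varepsilon.$$

The Cauchy–Schwarz inequality gives $\sup\zeta^2\le D\,E\zeta^2$, with $D=3/\lambda$ in Design I and $D=3$ in Design II. Take $T=AD/2$. Since $\min\{\zeta^2,4T\}\ge\zeta^2\min\{1,4T/\sup\zeta^2\}$,

$$E\min\{\zeta^2,4T\}\ge\min\{E\zeta^2,2A\}.$$

So a block in which $f$ uses exactly one coordinate has truncated loss at least $A^*$ if it is the mark, and at least $A$ if not. A block in which $f$ uses none has $E\zeta^2\ge1$ and truncated loss at least $2A$. Since $f$ uses at most $k$ coordinates, blocks with none are at least as numerous as blocks with two or more. Thus the truncated losses of the $k$ blocks sum to at least $kA-(A-A^*)\nu$, where $\nu$ counts the blocks in which $f$ uses only the mark.

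The best member of $\mathcal F$ has IMSE at most $A^*/4$, and $E\nu\le0.85k$ by (C2). By Theorem 2.1, four times the average excess MSE is at least

$$0.15(A-A^*)-2AD\tau.\tag{C3}$$

*Choosing the parameters.* Condition (C1) holds in each of the following cases.

1. If $r\le\tau\le\sqrt r/1000$, use Design I with $\varepsilon=r/(1000\tau)$ and $\lambda=r/(4\varepsilon^2)\le1/4$. Then (C3) is at least $0.0375\varepsilon-0.012\varepsilon\ge\varepsilon/40$.

2. If $\sqrt r/1000<\tau\le1/100$, use Design II with $\varepsilon=\sqrt r/1000$ and $\sigma=\varepsilon/(100\tau)$. Then (C3) is at least $0.15\sigma\varepsilon-6(\sigma^2+\varepsilon^2)\tau\ge0.0003\varepsilon^2/\tau$.

3. If $\tau>1/100$, use Design II with $\sigma=\varepsilon=\sqrt r/2$, so that $\mu\in\mathcal F$. In a block, the $J$ possible regression functions are at mutual $L^2$ distance $\varepsilon/\sqrt2$. Given its data and random numbers, any predictor is a function of $X$. Its squared distance from $\mu$ in the block is at least $\varepsilon^2/8$ unless the nearest of these $J$ functions is the true one. By (C2), its excess MSE is at least $0.15r/32$, whatever the budget.

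Each bound is at least a universal constant times $r/\tau$. □

## APPENDIX D. PROOF OF THEOREM 3.4

Clause 1 was proved in Section A.1. For Clause 2 we adapt the argument with two nearest points of Lee et al. [11]. The Bunt–Motzkin theorem states that a nonempty closed subset of $\mathbb R^d$ is convex if every point of $\mathbb R^d$ has a unique nearest point in it, see Deutsch [4]. So some $y$ has distinct nearest points $w_0,w_1\in W$. Put $v=w_1-w_0$. Since $W$ is a cone, we may rescale so that $\|y\|\le1/2$ and $\|v\|\le1/2$.

Let $\varepsilon=1/(4\sqrt n)$ and $\varepsilon\le\gamma\le1$. Let $X$ be uniform on the coordinate vectors, and let $Y=\pm1$ have vector of conditional means $\mu_\pm=\gamma y\pm\varepsilon v$. The two signs have equal prior probability. All means lie in $[-3/4,3/4]$, so the Kullback–Leibler divergence between the two laws is at most $3\varepsilon^2$ per observation. By Pinsker's inequality, their total variation distance on $n$ observations is at most $1/2$.

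Put $m_\pm=\operatorname{dist}(\mu_\pm,W)^2\le\|\mu_\pm\|^2\le\gamma^2$, and let $C=2\gamma^2\operatorname{dist}(y,W)^2+2\varepsilon^2\|v\|^2$. Every $w\in W$ satisfies $\|w-\mu_+\|^2+\|w-\mu_-\|^2\ge C$, whereas

$$m_++m_-\le\|\gamma w_1-\mu_+\|^2+\|\gamma w_0-\mu_-\|^2=C-2\gamma\varepsilon\|v\|^2.$$

Take $T=2\gamma^2$ and define $e_\pm(w)=\min\{\|w-\mu_\pm\|^2,T\}-m_\pm\ge0$. Then

$$e_+(w)+e_-(w)\ge2\gamma\varepsilon\|v\|^2.$$

This follows from the preceding bounds if neither term is truncated. A truncated term is itself at least $\gamma^2$, which suffices.

Under each sign, the truncated excess loss of $w$ in Theorem 2.1 is at least $e_\pm(w)/d$. Integrating over the common part of the two laws, we may take $\Delta_t=4\kappa\gamma\varepsilon$, where $\kappa=\|v\|^2/(8d)$. With $\tau=B/n$ in the sequential problem, the average excess MSE is therefore at least $4\kappa\gamma\varepsilon-2\gamma^2\tau$.

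For $\kappa\varepsilon\le\tau\le\kappa$, the choice $\gamma=\kappa\varepsilon/\tau$ gives $\kappa^2/(8n\tau)$. For $\tau<\kappa\varepsilon$, monotonicity gives $\kappa/(2\sqrt n)$. So Clause 2 holds with $c_W=\kappa^2/8$. The final assertion follows from Clause 2, and from Clause 1 with $\tau_n=2d/(n+1)$. □
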